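\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\subsect}[1]{\vspace{0.5em}\noindent\textbf{#1.}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Bowl}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Convex Bowls as Coalgebras: Rigidity from Zeno Impact Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inelastic ball bouncing in a bowl makes infinitely many impacts in finite time. We ask whether the times of these impacts determine the bowl. Throughout, the ball is a frictionless point mass, gravity is fixed, and a bowl is the graph of a smooth convex function on $\R^n$ with a nondegenerate minimum. We show that a morphism of hybrid coalgebras between two bowls of the same dimension exists only if the bowls are congruent and the coefficients of restitution agree. For analytic bowls with $n\le2$, no morphism is needed: the set of impact-time sequences below any fixed positive energy determines the bowl among analytic bowls of that dimension. The same holds for every $n$ if the bowl has at least $n-1$ distinct principal curvatures at its bottom. It fails for a pair of paraboloids with $n=5$. The main tool is an asymptotic formula that recovers the height of any point of the bowl from two consecutive flight times.
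\end{abstract}

\section{Introduction}

Mechanical systems with inelastic impacts are a basic source of Zeno behavior. Lyapunov conditions certify that their impacts accumulate \cite{LA}, and local expansions describe where they do so \cite{NP}. Moeller and Ames \cite{MA} encode hybrid systems as coalgebras of an endofunctor $\mathcal H$, and transfer Zeno stability along simulation morphisms, which preserve the dynamics up to an inequality. They illustrate this by mapping a ball in a bowl to the one-dimensional bouncing ball. Their category also has strict morphisms, for which the inequalities are equations. This raises a question: \emph{when is there a strict morphism from one bowl to another?} A strict morphism preserves the time domain of every execution, and the time domain is what a listener hears. Behind this question is therefore a version of Kac's \cite{Kac}: can one hear the shape of a bowl from a ball bouncing in it?

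The sound of a ball on a flat floor is a standard way to measure the coefficient of restitution; see \cite{HGGP} for an analysis. Hybrid observers can also estimate the orientation of the constraint, using position measurements \cite{GMPT}. Uniqueness theorems for shape are known for elastic billiards. Polygons are determined, up to natural exceptions, by the sequences of sides that orbits hit \cite{DELS}. Finite disjoint unions of strictly convex obstacles are determined by travelling times indexed by entry and exit points \cite{NS}. Marked lengths of periodic orbits determine analytic tables under symmetry and nondegeneracy assumptions \cite{CdV,DKL}, and we borrow from these works the strategy of expanding about one distinguished orbit. We know of no earlier theorem that determines the constraint of an inelastic system from its impact times.

The inelastic problem has different difficulties. There are no periodic bouncing orbits, and the data carry no marking by position. Moreover, the impact maps of all analytic bowls with the same dimension and restitution are analytically conjugate (Prop.~\ref{prop:zeno}), so the shape can only be found in the clock. We find it by running executions backward. Over $m$ bounces, a deviation from vertical bouncing is amplified by roughly $\lambda^{-m^2}$, where $\lambda$ is the coefficient of restitution. This is so fast that the linearized dynamics remains accurate up to and including the flight that leaves the bottom and reaches an arbitrary point of the bowl.

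\subsect{Contributions}
All results concern bowls that are smooth convex graphs over $\R^n$ with a nondegenerate minimum. We prove a formula for the height of the bowl in terms of flight times (Thm.~\ref{thm:height}). We deduce that an $\mathcal H$-coalgebra morphism between bowls forces the source to be congruent to a vertical section of the target, with no assumption of symmetry, genericity or analyticity (Thm.~\ref{thm:morphism}). We then consider two analytic bowls of dimension $n$, the first having at least $n-1$ distinct principal curvatures at its bottom. They are congruent as soon as every low-energy time domain of the first occurs in the second with energy below a fixed bound (Thm.~\ref{thm:hearing}). The curvature condition is automatic for bowls in the plane and in three-dimensional space. For each $n\geq3$, the number $n-1$ cannot be lowered (Ex.~\ref{ex:paraboloids}).

\section{Bowls as Coalgebras}

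This section reduces the hybrid system to an invertible map and shows that vertical bouncing can be recognized from its impact times. We rescale length so that gravity equals $1$, which does not change any time.

\begin{defn}\label{def:bowl}
A \define{bowl} of dimension $n$ is a smooth convex function $f\colon\R^n\to\R$ with $f(0)=0$, $\nabla f(0)=0$ and $K:=\nabla^2f(0)$ positive definite. Its \define{principal curvatures} are the eigenvalues of $K$. Bowls $f,\tilde f$ are \define{congruent} if $f=\tilde f\circ J$ for an orthogonal matrix $J$.
\end{defn}

By Taylor's theorem and convexity, there is $c>0$ such that
\begin{equation}\label{eq:coercive}
|x|\,|\nabla f(x)|\ge f(x)\ge c\min(|x|^2,|x|).
\end{equation}

\begin{defn}\label{def:system}
For $\lambda\in(0,1)$, the \define{bowl system} $\Bowl(f,\lambda)$ has position $(x,y)\in\R^n\times\R$, velocity $(v,w)$ and constraint $h=y-f(x)$, so that $\dot h=w-\nabla f(x)\cdot v$. Its domain is $D=\{h\ge0\}$, its guard is $G=\{h=0,\ \dot h\le0\}$, and its vector field is $F=(v,w,0,-1)$. Its reset $R$ fixes the position and acts on the velocity by
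\[
(v,w)\mapsto(v,w)-(1+\lambda)\,\dot h\,\frac{(-\nabla f(x),1)}{1+|\nabla f(x)|^2}.
\]
The \define{energy} is $E=\frac12(|v|^2+w^2)+y$. We write $q:=1/\lambda$.
\end{defn}

This is a Lagrangian hybrid system as in \cite{MA}, and $n=0$ gives the bouncing ball. Since there is a single discrete mode, a \define{morphism} of the associated $\mathcal H$-coalgebras $\Bowl(f,\lambda)\to\Bowl(\tilde f,\tilde\lambda)$ is a smooth map $\Phi\colon D\to\tilde D$ such that
\begin{equation}\label{eq:morphism}
d\Phi\circ F=\tilde F\circ\Phi,\qquad \Phi^{-1}(\tilde G)=G,\qquad \Phi\circ R=\tilde R\circ\Phi\ \text{ on }G.
\end{equation}
Tildes always refer to the second bowl. The map $\Phi$ may mix positions with velocities, and need not be injective or preserve energy.

\subsect{The Impact Map}
Let $\Sigma:=R(G)=\{h=0,\ \dot h\ge0\}$ be the set of post-impact states, and put
\[
B(x',x):=f(x')-f(x)-\nabla f(x)\cdot(x'-x)\ge0,\qquad N(x):=\frac{\nabla f(x)}{1+|\nabla f(x)|^2}.
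\]
A flight that leaves $\Sigma$ with $\dot h=u$ has $h(t)=ut-t^2/2-B(x+tv,x)$. Its duration $\tau$ therefore solves $u=U(x,v,\tau)$, where
\begin{equation}\label{eq:U}
U(x,v,\tau):=\frac\tau2+\frac{B(x+\tau v,x)}\tau=\tau A(x,v,\tau),\qquad
A:=\frac12+\int_0^1(1-r)\,\nabla^2f(x+r\tau v)(v,v)\,dr.
\end{equation}
Convexity gives $\partial_\tau U\ge\frac12$ for all real $\tau$. Hence $(x,v,\tau)\in\R^{2n}\times\R_{\ge0}$ are global coordinates on $\Sigma$.

By time reversal, the flight lands at $x'=x+\tau v$ with $\dot h=-U(x',-v,\tau)$. The \define{impact map} $P(x,v,\tau)=(x',v',\tau')$, which sends a post-impact state to the next one, is thus given by
\begin{equation}\label{eq:P}
x'=x+\tau v,\qquad v'=v-(1+\lambda)\,U(x',-v,\tau)\,N(x'),\qquad U(x',v',\tau')=\lambda\,U(x',-v,\tau).
\end{equation}
With $u'=U(x',v',\tau')$, these equations are solved backward by
\begin{equation}\label{eq:Pinv}
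v=v'+(1+q)\,u'N(x'),\qquad U(x',-v,\tau)=qu',\qquad x=x'-\tau v.
\end{equation}
So $P$ is a diffeomorphism of $\R^{2n+1}$ that maps $\Sigma$ onto itself, and it is analytic if $f$ is. We write $P^kp=(x_k,v_k,\tau_k)$ for $k\in\Z$, and call the $\tau_k$ the \define{flight times} of $p$. The states $(0,0,s)$ are \define{vertical}, and $P(0,0,s)=(0,0,\lambda s)$.

When $\tau_0>0$, substituting \eqref{eq:U} into the last equation of \eqref{eq:P} gives
\begin{equation}\label{eq:defect}
\tfrac12\,\tau_{k-1}(q\tau_k-\tau_{k-1})=B(x_{k-1},x_k)-\frac{q\tau_{k-1}}{\tau_k}\,B(x_{k+1},x_k).
\end{equation}
This identity is our link between times and shape.

The first part of the next proposition is the familiar Zeno property \cite{LA,NP}. The second is Koenigs' classical linearization argument, carried out with parameters.

\begin{prop}\label{prop:zeno}
\begin{enumerate}
\item For every $p\in\Sigma$ the limit $\Psi(p):=\lim_{k\to\infty}\big((x_k,v_k),\,q^k\tau_k\big)$ exists. If $\tau_0>0$, then $\tau_{k+1}/\tau_k\to\lambda$.
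\item If $f$ is analytic, then $\Psi$ is a diffeomorphism of $\R^{2n}\times\R_{\ge0}$, analytic up to the boundary. Its inverse $W$ satisfies
\begin{equation}\label{eq:W}
P(W(z,s))=W(z,\lambda s),\qquad W(z,s)=\big(z+O(s),\ s+O(s^2)\big),\qquad W(0,s)=(0,0,s).
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:P}, $\tau'/\tau=\lambda A(x',-v,\tau)/A(x',v',\tau')$, which equals $\lambda$ at $\tau=0$. Writing $z=(x,v)$, we obtain
\begin{equation}\label{eq:nearzero}
P(z,\tau)=\big(z+\tau\alpha(z,\tau),\ \lambda\tau(1+\tau\beta(z,\tau))\big)
\end{equation}
with $\alpha,\beta$ smooth, and analytic if $f$ is.

\textit{Part 1.} Let $u_k=U(x_k,v_k,\tau_k)$. The $k$th impact lowers the energy by $\frac12(q^2-1)u_k^2/(1+|\nabla f(x_k)|^2)$. The energy is nonnegative, and its sublevel sets are compact by \eqref{eq:coercive}. Hence the forward orbit is bounded and $\tau_k\le2u_k\to0$. By \eqref{eq:nearzero}, $\tau_{k+1}/\tau_k\to\lambda$ if $\tau_0>0$. Thus $\sum_{k\geq0}\tau_k<\infty$, and \eqref{eq:nearzero} shows that both limits exist.

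\textit{Part 2.} Around any real point $(z,0)$, the functions $\alpha,\beta$ extend to bounded holomorphic functions on a polydisc. Fix $\lambda_1\in(\lambda,1)$. Orbits that start in a sufficiently small concentric polydisc stay in the first one and satisfy $|\tau_k|\le\lambda_1^k|\tau_0|$. The limits defining $\Psi$ are therefore uniform. So $\Psi$ is holomorphic there and has the form $(z+O(\tau),\tau+O(\tau^2))$. In particular it is locally invertible at $(z,0)$.

We have $\Psi\circ P^k=(\mathrm{id}\times\lambda^k)\circ\Psi$, and every orbit converges to some $(z,0)$. Hence $\Psi$ is a local analytic diffeomorphism everywhere. Two states with the same image converge to the same $(z,0)$, near which $\Psi$ is injective, so they are equal. Finally, $(z,\lambda^ks)$ lies in the image for large $k$, and therefore so does $(z,s)$. The identities \eqref{eq:W} follow.
\end{proof}

\subsect{Time Domains}
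Up to a time shift, the time domain of an infinite execution starting in $\Sigma$ is the same thing as its sequence of flight times.

\begin{defn}
For $0<e<\infty$, the set of \define{time domains of energy at most $e$} is
\[
\I_e(f,\lambda):=\big\{(\tau_k)_{k\ge0}\ :\ p\in\Sigma,\ \tau_0>0,\ E(p)\le e\big\}.
\]
\end{defn}

This is a bare set of sequences. It does not record which state produced which sequence.

\begin{lem}\label{lem:preserve}
Let $\Phi\colon\Bowl(f,\lambda)\to\Bowl(\tilde f,\tilde\lambda)$ be a morphism. Then $\Phi(\Sigma)\subseteq\tilde\Sigma$, the states $p\in\Sigma$ and $\Phi(p)$ have the same flight times for all $k\in\Z$, and $\lambda=\tilde\lambda$.
\end{lem}
\begin{proof}
By \eqref{eq:morphism}, $\Phi(R(G))\subseteq\tilde R(\tilde G)$. Also, $\Phi$ maps the flight from $p$ to an integral curve of $\tilde F$, which meets $\tilde G$ exactly when the flight meets $G$. Hence $\Phi$ preserves $\tau$, and $\Phi\circ P=\tilde P\circ\Phi$. Both impact maps are invertible, so $\Phi\circ P^k=\tilde P^k\circ\Phi$ for all $k\in\Z$. Prop.~\ref{prop:zeno} now gives $\lambda=\tilde\lambda$.
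\end{proof}

\begin{prop}\label{prop:vertical}
If $\tau_k=\lambda^k\tau_0>0$ for all $k\in\Z$, then $p$ is vertical.
\end{prop}
\begin{proof}
Let $E_k$ be the energy of $P^kp$. Write $E_k=H_k+\frac12\nu_k^2$, where $\nu_k$ is the speed normal to the bowl and $H_k$ is the sum of $f(x_k)$ and the tangential kinetic energy. Then $E_{k-1}=H_k+\frac12q^2\nu_k^2$, so $E_k-\lambda^2E_{k-1}=(1-\lambda^2)H_k$. Dividing by $\tau_k^2=\lambda^2\tau_{k-1}^2$ and telescoping gives
\[
(1-\lambda^2)\sum_{k\le0}\frac{H_k}{\tau_k^2}\le\frac{E_0}{\tau_0^2}.
\]
Let $k\to-\infty$, so that $\tau_k\to\infty$ and $H_k=o(\tau_k^2)$. Then $f(x_k)=o(\tau_k^2)$, and $|x_k|=o(\tau_k^2)$ by \eqref{eq:coercive}. The velocity after the $k$th impact therefore satisfies
\[
\frac{(v_k,w_k)}{\tau_k}=\Big(\frac{x_{k+1}-x_k}{\tau_k^2},\ \frac12+\frac{f(x_{k+1})-f(x_k)}{\tau_k^2}\Big)\longrightarrow\big(0,\tfrac12\big).
\]
The tangential part of the left side tends to $0$, because $H_k=o(\tau_k^2)$. The tangential part of $(0,1)$ has length $|\nabla f|/\sqrt{1+|\nabla f|^2}$. Hence $\nabla f(x_k)\to0$, and $x_k\to0$ by \eqref{eq:coercive}.

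The left side of \eqref{eq:defect} vanishes, so $B(x_{k-1},x_k)=q^2B(x_{k+1},x_k)$. Put $d_k=|K^{1/2}(x_{k+1}-x_k)|^2$. Since $x_k\to0$, this relation reads $d_{k-1}=(q^2+o(1))d_k$. Thus $d_{k-1}\ge d_k$ for all sufficiently negative $k$, while $d_k\to0$ as $k\to-\infty$. So $d_k=0$ for those $k$. It follows that $x_k=v_k=0$ for those $k$, and hence for all $k$.
\end{proof}

\section{Flight Times Near the Vertical Orbit}

We now extract two kinds of information from a nearly vertical state. Its future flight times determine its deviation from the vertical, to leading order and up to the symmetries of $K$. Its past flight times determine heights of the bowl.

\subsect{The Linearized Motion}
By \eqref{eq:P}, the derivative of $P$ at $(0,0,s)$ is
\[
(X,V,\theta)\mapsto\big(X+sV,\ V-\tfrac{1+\lambda}2sK(X+sV),\ \lambda\theta\big).
\]
For $z=(x,v)\in\R^{2n}$, let $X_z(s),V_z(s)$ be the power series that solve
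\begin{equation}\label{eq:linear}
X(\lambda s)=X(s)+sV(s),\qquad V(\lambda s)=V(s)-\tfrac{1+\lambda}2sKX(\lambda s),\qquad (X(0),V(0))=z.
\end{equation}
A subscript $\kappa>0$ denotes orthogonal projection to $\ker(K-\kappa)$. Put $\mu=\frac{1+\lambda}2\kappa$ and $(\lambda)_j=\prod_{i=1}^j(1-\lambda^i)$. Comparing coefficients shows that the solution is unique and entire, with
\begin{equation}\label{eq:series}
X_z(s)_\kappa=x_\kappa\sum_{i\ge0}\frac{(-\mu s^2)^i\lambda^{i(i-1)}}{(\lambda)_{2i}}-s\,v_\kappa\sum_{i\ge0}\frac{(-\mu s^2)^i\lambda^{i^2}}{(\lambda)_{2i+1}}.
\end{equation}
Up to scaling, these series are the basic cosine and sine of Koornwinder and Swarttouw \cite[\S5]{KS}. We set
\[
\ell(z,s):=(X_z(s),V_z(s),s)\in\Sigma\qquad(s\geq0).
\]
Each step of \eqref{eq:linear} has determinant $1$, so the linear map $z\mapsto(X_z(s),V_z(s))$ has determinant $1$ for every $s$.

The growth of \eqref{eq:series} is governed by theta functions. The proof is the discrete Laplace method for basic series, as in \cite{Zhang}.

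\begin{lem}\label{lem:theta}
Let $\Lambda_m^\kappa(s):=(-\mu s^2)^mq^{m(m+1)}$ for $m\geq0$. Then
\[
X_z(q^ms)_\kappa=\Lambda^\kappa_m(s)\big(a^\kappa_m(s)\,x_\kappa+b^\kappa_m(s)\,v_\kappa\big),
\]
where $a_m^\kappa,b_m^\kappa$ are holomorphic on $\mathbb C\setminus\{0\}$ and converge locally uniformly as $m\to\infty$. The limits $a^\kappa,b^\kappa$ are not identically zero, and $b^\kappa/a^\kappa$ is not constant.
\end{lem}
\begin{proof}
Substituting $i=m+l$ in \eqref{eq:series} gives
\[
a^\kappa_m(s)=\sum_{l\ge-m}\frac{(-\mu s^2)^l\lambda^{l^2-l}}{(\lambda)_{2m+2l}},\qquad
b^\kappa_m(s)=-s\sum_{l\ge-m}\frac{(-\mu s^2)^l\lambda^{l^2}}{(\lambda)_{2m+2l+1}}.
\]
Since $(\lambda)_j$ decreases to $(\lambda)_\infty>0$, dominated convergence applies. The limits are the corresponding sums over $l\in\Z$ with denominator $(\lambda)_\infty$. They are nonzero Laurent series, the first even and the second odd, so their ratio is not constant.
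\end{proof}

\subsect{Future Flight Times}
For $z=(x,v)$, let $\Gamma_\kappa(z)$ be the $2\times2$ Gram matrix of $x_\kappa$ and $v_\kappa$. It is zero if $\kappa$ is not a principal curvature.

\begin{prop}\label{prop:gram}
Consider two bowls, of any dimensions, with the same $\lambda$. Let $S>0$, $z_m\to0$ and $\tilde z_m\to0$. Suppose that states
\[
p_m=\ell(z_m,S)+O(|z_m|^2),\qquad \tilde p_m=\tilde\ell(\tilde z_m,S)+O(|\tilde z_m|^2)
\]
have the same flight times for all $k\ge0$. Then $|\tilde z_m|=O(|z_m|)$, and $\tilde\Gamma_\kappa(\tilde z_m)=\Gamma_\kappa(z_m)+O(|z_m|^3)$ for every $\kappa$.
\end{prop}
\begin{proof}
Write $V_z(s)_\kappa=\omega_\kappa^1(s)x_\kappa+\omega_\kappa^2(s)v_\kappa$. The entire function $\omega_\kappa=(\omega_\kappa^1,\omega_\kappa^2)^\top$ depends only on $\kappa$ and $\lambda$. Let $\Gamma=(\Gamma_\kappa)$ be any family of symmetric $2\times2$ matrices, indexed by the principal curvatures of the two bowls, and put
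\[
Q_\Gamma(s):=\sum_\kappa\kappa\,\omega_\kappa(s)^\top\Gamma_\kappa\,\omega_\kappa(s).
\]
Thus $Q_{\Gamma(z)}(s)=\langle KV_z(s),V_z(s)\rangle$.

\textit{Injectivity.} We claim that if $Q_\Gamma(\lambda^kS)$ is independent of $k\geq0$, then $\Gamma=0$. In that case the entire function $Q_\Gamma$ is constant. By Lemma~\ref{lem:theta} and the first equation of \eqref{eq:linear}, for $s\neq0$ we have
\[
-q^js\,\omega_\kappa(q^js)/\Lambda^\kappa_j(s)\longrightarrow(a^\kappa(s),b^\kappa(s))^\top\qquad(j\to\infty).
\]
Suppose $\Gamma\ne0$, and let $\kappa$ be the largest index with $\Gamma_\kappa\ne0$. Multiply $Q_\Gamma(q^js)$ by $(q^js/\Lambda_j^\kappa(s))^2$ and let $j\to\infty$. The product tends to $0$, since $Q_\Gamma$ is constant. Each index $\kappa'<\kappa$ contributes $O((\kappa'/\kappa)^{2j})$. Hence the quadratic form $\Gamma_\kappa$ vanishes identically on $(a^\kappa,b^\kappa)$. This is impossible because $b^\kappa/a^\kappa$ is not constant.

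The families $\Gamma$ form a finite-dimensional space. So there is $k_0$ for which the linear map
\[
\Gamma\mapsto\big(Q_\Gamma(\lambda^kS)-Q_\Gamma(\lambda^{k+1}S)\big)_{0\le k\le k_0}
\]
is injective.

\textit{Expansion.} For fixed $k$ we have $P^kp_m=\ell(z_m,\lambda^kS)+O(|z_m|^2)$. For bounded $\tau$, \eqref{eq:U} gives $2A=1+\langle Kv,v\rangle+O(|(x,v)|^3)$. The last equation of \eqref{eq:P} then yields
\[
\log\frac{\tau_{k+1}}{\lambda\tau_k}=Q_{\Gamma(z_m)}(\lambda^kS)-Q_{\Gamma(z_m)}(\lambda^{k+1}S)+O(|z_m|^3),
\]
and likewise in the second bowl. By injectivity, $\tilde\Gamma(\tilde z_m)-\Gamma(z_m)=O(|z_m|^3+|\tilde z_m|^3)$. Summing traces gives the same bound for $|\tilde z_m|^2-|z_m|^2$. Hence $|\tilde z_m|\le2|z_m|$ for large $m$, and both claims follow.
\end{proof}

\subsect{Past Flight Times}
We next consider states that, according to the linearized motion, were at a given point $\xi$ exactly $m$ impacts earlier. The index $m$ may run over any infinite set of positive integers.

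\begin{defn}\label{def:aimed}
A sequence $(z_m,s_m)$ is \define{aimed from} $\xi\in\R^n$ if $s_m$ has a positive finite limit and
\[
X_{z_m}(q^ms_m)\to\xi,\qquad |(z_m)_\kappa|=O\big(m^2/|\Lambda_m^\kappa(s_m)|\big)\ \text{ for every }\kappa.
\]
\end{defn}

In particular $z_m\to0$. The point $\xi$ need not be small.

\begin{thm}[Height Formula]\label{thm:height}
Let $(z_m,s_m)$ be aimed from $\xi$, and let $p_m=\ell(z_m,s_m)+O(|z_m|^{3/2})$. Then
\[
f(\xi)=\lim_{m\to\infty}\tfrac12\,\tau_{-m}(p_m)\,\big(q\,\tau_{1-m}(p_m)-\tau_{-m}(p_m)\big).
\]
\end{thm}
\begin{proof}
In this proof indices count backward. For $0\le j\le m$ put
\[
(x_j,v_j,\tau_j):=P^{-j}p_m,\qquad (X_j,V_j,t_j):=\ell(z_m,q^js_m).
\]
We take $m$ large, and all constants are independent of $j$ and $m$. The $t_j$ are bounded away from zero, and \eqref{eq:linear} becomes
\begin{equation}\label{eq:linback}
V_{j+1}=V_j+(1+q)\tfrac{t_j}2KX_j,\qquad X_{j+1}=X_j-t_{j+1}V_{j+1}.
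\end{equation}

\textit{Size of the linear solution.} Define
\[
\rho_j:=m^{3(m-j)}q^{-(m-j)(m+j+1)},\qquad \delta_j:=q^{-m(m-j)/4}.
\]
Then $\rho_m=1$ and $\rho_j\le(m^3q^{-m})^{m-j}$. For $j<m$ we therefore have
\begin{equation}\label{eq:scales}
m^3\rho_j\le\delta_j\le q^{-m/4},\qquad t_j^2\rho_j=s_m^2q^{-2}m^3\rho_{j+1}\le Cm^3\rho_{j+1}.
\end{equation}
By Lemma~\ref{lem:theta} and Def.~\ref{def:aimed},
\[
|X_j|\le Cm^2\max_\kappa\big|\Lambda_j^\kappa(s_m)/\Lambda_m^\kappa(s_m)\big|\le m^2C^{m-j+1}q^{-(m-j)(m+j+1)}.
\]
The same bound with $j=0$ holds for $|z_m|$ and $t_0|V_0|$, and $t_jV_j=X_{j-1}-X_j$ for $j\ge1$. Absorbing the constants into powers of $m$, and using $X_m\to\xi$, we obtain
\begin{equation}\label{eq:envelope}
|z_m|\le\rho_0,\qquad |X_j|+t_j|V_j|\le\rho_j\quad(j<m),\qquad t_m|V_m|\le C.
\end{equation}

\textit{Nonlinear errors.} Put $\Delta_j:=|x_j-X_j|+t_j|v_j-V_j|$ and $\theta_j:=|\log(\tau_j/t_j)|$. We prove by induction that
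\begin{equation}\label{eq:induction}
\Delta_j\le\delta_j\rho_j,\qquad\theta_j\le\delta_j\qquad(0\le j<m).
\end{equation}
For $j=0$ both errors are at most $C\rho_0^{3/2}$, and $C\rho_0^{1/2}\le C(m^3q^{-m})^{m/2}\le\delta_0$.

Assume \eqref{eq:induction} for some $j<m$, so that $|x_j|+t_j|v_j|\le2\rho_j$. By \eqref{eq:U},
\begin{equation}\label{eq:Uest}
U(x,v,\tau)=\tfrac\tau2\big(1+O(|v|^2)\big)\quad\text{uniformly in $\tau$, as long as $x$ and $\tau v$ stay bounded.}
\end{equation}
Hence $u_j:=U(x_j,v_j,\tau_j)=\frac12t_j(1+O(\delta_j))$. Also $N(x_j)=Kx_j+O(\rho_j^2)=KX_j+O(\delta_j\rho_j)$. Comparing the first equations of \eqref{eq:Pinv} and \eqref{eq:linback} gives
\begin{equation}\label{eq:vstep}
|v_{j+1}-V_{j+1}|\le Ct_j\delta_j\rho_j,\qquad|v_{j+1}|\le Ct_j\rho_j.
\end{equation}
Since $U\ge\tau/2$, the second equation of \eqref{eq:Pinv} gives $\tau_{j+1}\le2qu_j\le2t_{j+1}$. By \eqref{eq:scales}, \eqref{eq:envelope} and \eqref{eq:vstep},
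\[
\tau_{j+1}|v_{j+1}|\le2t_{j+1}|V_{j+1}|+Cm^3\delta_j\le C,\qquad |v_{j+1}|^2\le Cm^3\rho_{j+1}\rho_j\le C\delta_j.
\]
So \eqref{eq:Uest} applies to $U(x_j,-v_{j+1},\tau_{j+1})=qu_j$, and yields $\theta_{j+1}\le C\delta_j$. Finally,
\[
|x_{j+1}-X_{j+1}|\le|x_j-X_j|+|\tau_{j+1}-t_{j+1}|\,|v_{j+1}|+t_{j+1}|v_{j+1}-V_{j+1}|\le Ct_j^2\delta_j\rho_j.
\]
Using \eqref{eq:scales} once more, we have shown that
\begin{equation}\label{eq:step}
\Delta_{j+1}\le Cm^3\delta_j\rho_{j+1},\qquad\theta_{j+1}\le C\delta_j.
\end{equation}
Since $\delta_j=q^{-m/4}\delta_{j+1}$ and $m^3q^{-m/4}\to0$, this closes the induction.

\textit{The limit.} Taking $j=m-1$ in \eqref{eq:step} gives $\Delta_m\to0$ and $\theta_m\to0$. Therefore $x_m\to\xi$, while $x_{m-1}\to0$, $x_{m-2}\to0$ and $\tau_m/\tau_{m-1}\to q$. In backward indices, \eqref{eq:defect} reads
\[
\tfrac12\tau_m(q\tau_{m-1}-\tau_m)=B(x_m,x_{m-1})-\frac{q\tau_m}{\tau_{m-1}}B(x_{m-2},x_{m-1}).
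\]
The right side tends to $B(\xi,0)=f(\xi)$.
\end{proof}

Aimed sequences exist. In fact one sequence $z_m$ can serve every point of a line, which is the reason for the factor $m^2$ in Def.~\ref{def:aimed}.

\begin{lem}\label{lem:lines}
There is $S>0$ with the following property. For all $\xi,\zeta\in\R^n$ there is a sequence $z_m$ such that, for every $r\in\R$, the sequence $(z_m,S+r/m^2)$ is aimed from $\xi+r\zeta$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:theta}, the Wronskian of $a^\kappa$ and $b^\kappa$ has isolated zeros. Choose $S>0$ at which it is nonzero for every principal curvature $\kappa$. For large $m$, define $z_m=(x,v)$ by
\[
a_m^\kappa(S)x_\kappa+b_m^\kappa(S)v_\kappa=\frac{\xi_\kappa}{\Lambda^\kappa_m(S)},\qquad
(a_m^\kappa)'(S)x_\kappa+(b_m^\kappa)'(S)v_\kappa=\frac{m^2\zeta_\kappa}{\Lambda_m^\kappa(S)}.
\]
The coefficient matrices converge to an invertible one, so $|(z_m)_\kappa|=O(m^2/|\Lambda_m^\kappa(S)|)$. For $s_m=S+r/m^2$ we have $\Lambda^\kappa_m(s_m)/\Lambda^\kappa_m(S)=(s_m/S)^{2m}\to1$. The second derivatives of $a_m^\kappa,b_m^\kappa$ are uniformly bounded near $S$, so Taylor's theorem gives
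\[
X_{z_m}(q^ms_m)=(s_m/S)^{2m}\big(\xi+r\zeta+O(m^{-2})\big)\to\xi+r\zeta.\qedhere
\]
\end{proof}

\section{Rigidity}

We first decide when a morphism between bowls of the same dimension exists, and then replace the morphism by an inclusion of sets of time domains. For a linear map $J$ and $z=(x,v)$, we write $Jz=(Jx,Jv)$.

\begin{thm}[Rigidity of Morphisms]\label{thm:morphism}
Let $f$ and $\tilde f$ be bowls of dimensions $n$ and $\tilde n$. If there is an $\mathcal H$-coalgebra morphism $\Bowl(f,\lambda)\to\Bowl(\tilde f,\tilde\lambda)$, then $\lambda=\tilde\lambda$ and
\[
f=\tilde f\circ J\quad\text{on all of }\R^n
\]
for a linear isometric embedding $J\colon\R^n\to\R^{\tilde n}$. In particular, when $n=\tilde n$, a morphism exists if and only if $\lambda=\tilde\lambda$ and the bowls are congruent.
\end{thm}
\begin{proof}
Let $\Phi$ be a morphism, and take $S$ from Lemma~\ref{lem:lines}. By Lemma~\ref{lem:preserve}, $\lambda=\tilde\lambda$, and there is a smooth map $\psi\colon\R^{2n}\to\R^{2\tilde n}$ with
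\[
\Phi(\ell(z,S))=\tilde\ell(\psi(z),S).
\]
The state $\Phi(0,0,S)$ has flight times $\lambda^kS$ for all $k\in\Z$. Hence $\psi(0)=0$ by Prop.~\ref{prop:vertical}.

\textit{The derivative.} Let $L=d\psi(0)$. Applying Prop.~\ref{prop:gram} to $z/m$ and $\psi(z/m)$ gives $\tilde\Gamma_\kappa(Lz)=\Gamma_\kappa(z)$ for all $z$ and $\kappa$. The diagonal entries show that $L(x,v)=(J_1x,J_2v)$, where each $J_i$ is isometric and maps $\ker(K-\kappa)$ into $\ker(\tilde K-\kappa)$. The off-diagonal entries give $\langle J_1x,J_2x\rangle=|x|^2$. So $J_1=J_2=:J$, and $\tilde KJ=JK$. It follows that $\tilde X_{Jz}=JX_z$.

\textit{The heights.} Given $\xi$, Lemma~\ref{lem:lines} provides a sequence $(z_m,S)$ aimed from $\xi$. Then $(Jz_m,S)$ is aimed from $J\xi$ in the second bowl. The states
\[
\ell(z_m,S)\qquad\text{and}\qquad\Phi(\ell(z_m,S))=\tilde\ell(Jz_m,S)+O(|z_m|^2)
\]
have the same flight times for all $k\in\Z$. Applying Thm.~\ref{thm:height} in each bowl gives $f(\xi)=\tilde f(J\xi)$.

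Conversely, if $\lambda=\tilde\lambda$ and $f=\tilde f\circ J$ with $J$ orthogonal, then $(x,y,v,w)\mapsto(Jx,y,Jv,w)$ satisfies \eqref{eq:morphism}.
\end{proof}

In particular, no morphism between bowls lowers the dimension. For $n\geq1$, the comparison with the bouncing ball in \cite{MA} cannot be made strict by any choice of map.

\subsect{Hearing the Bowl}
Without a morphism, the states of the two bowls need not be matched continuously, and only future flight times are given. Analyticity recovers the past flight times. The isometry $J$ may still change from one execution to another, and Lemma~\ref{lem:lines} lets us control this.

\begin{thm}[Rigidity of Time Domains]\label{thm:hearing}
Let $f$ and $\tilde f$ be analytic bowls of the same dimension $n\geq1$, and suppose that $f$ has at least $n-1$ distinct principal curvatures. If
\[
\I_e(f,\lambda)\subseteq\I_{\tilde e}(\tilde f,\tilde\lambda)\qquad\text{for some }e,\tilde e\in(0,\infty),
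\]
then $\lambda=\tilde\lambda$ and the bowls are congruent.
\end{thm}
\begin{proof}
Prop.~\ref{prop:zeno} gives $\lambda=\tilde\lambda$. Let $T(z,s)$ be the $\tau$-component of $W(z,s)$. By \eqref{eq:W}, the flight times of $W(z,s)$ are $T(z,\lambda^ks)$ for $k\in\Z$.

\textit{Step 1: Matching Zeno points.} Let $z$ be so small that the state $(z,0)\in\Sigma$ has energy less than $e$. For small $s>0$ the same holds for $W(z,s)$. So some state $\tilde W(\tilde z,\tilde s)$ of energy at most $\tilde e$ has the same flight times for $k\geq0$. Then $\tilde s=\lim q^k\tau_k=s$. The analytic functions $T(z,\cdot)$ and $\tilde T(\tilde z,\cdot)$ agree on the sequence $\lambda^ks\to0$, and hence
\begin{equation}\label{eq:sameT}
T(z,\cdot)=\tilde T(\tilde z,\cdot)\quad\text{on }\R_{\ge0}.
\end{equation}
Choose one such $\tilde z$ for each small $z$. Energy does not increase, so $(\tilde z,0)$ has energy at most $\tilde e$, and the points $\tilde z$ lie in a compact set. If $z_*$ is a limit point of $\tilde z$ as $z\to0$, then $\tilde T(z_*,s)=T(0,s)=s$ for all $s\geq0$. By Prop.~\ref{prop:vertical} the state $\tilde W(z_*,1)$ is vertical, so $z_*=0$. Thus $\tilde z\to0$ as $z\to0$.

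\textit{Step 2: Curvatures.} Differentiate \eqref{eq:W} at $z=0$ in a direction $z$. The result $(X,V,\theta)(s)$ is analytic in $s$. The pair $(X,V)$ solves \eqref{eq:linear}, while $\theta(\lambda s)=\lambda\theta(s)$ and $\theta(s)=O(s^2)$. So the result is $(X_z,V_z,0)$, and
\begin{equation}\label{eq:Wlinear}
W(z,s)=\ell(z,s)+O(|z|^2)\quad\text{locally uniformly in }s.
\end{equation}
The same holds for $\tilde W$. By Prop.~\ref{prop:gram}, along every sequence $z_m\to0$ we have
\begin{equation}\label{eq:gramclose}
|\tilde z_m|=O(|z_m|),\qquad\tilde\Gamma_\kappa(\tilde z_m)=\Gamma_\kappa(z_m)+O(|z_m|^3).
\end{equation}
Every eigenspace of $K$ has dimension at most $2$. We can therefore choose $z$ such that $\Gamma_\kappa(z)$ has rank $\dim\ker(K-\kappa)$ for all $\kappa$. For $z_m=z/m$ we get $m^2\tilde\Gamma_\kappa(\tilde z_m)\to\Gamma_\kappa(z)$, and hence $\dim\ker(\tilde K-\kappa)\ge\dim\ker(K-\kappa)$. Both bowls have dimension $n$, so these are equalities. After replacing $\tilde f$ by a congruent bowl, we may assume $\tilde K=K$. Then $\tilde\ell=\ell$.

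\textit{Step 3: Approximate isometries.} Let $\mathcal J$ be the compact group of orthogonal matrices that commute with $K$. We claim that \eqref{eq:gramclose} yields $J_m\in\mathcal J$ with
\begin{equation}\label{eq:Jm}
\tilde z_m=J_mz_m+O(|z_m|^{3/2}).
\end{equation}
We treat each eigenspace separately. If it has dimension $2$, regard $(z_m)_\kappa$ and $(\tilde z_m)_\kappa$ as $2\times2$ matrices. By polar decomposition, each is an orthogonal matrix times the square root of its Gram matrix. The claim follows from the inequality $\|\Gamma^{1/2}-\tilde\Gamma^{1/2}\|\le\|\Gamma-\tilde\Gamma\|^{1/2}$, valid in operator norm for positive semidefinite matrices \cite[Thm.~X.1.1]{Bhatia}. If the eigenspace has dimension $1$, regard the two projections as vectors $\eta,\tilde\eta\in\R^2$. In the Frobenius norm,
\[
|\eta-\tilde\eta|\,|\eta+\tilde\eta|\le\sqrt2\,\|\eta\eta^\top-\tilde\eta\tilde\eta^\top\|=O(|z_m|^3).
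\]
One of the two factors is then $O(|z_m|^{3/2})$, and we choose the corresponding sign.

\textit{Step 4: Agreement on lines.} Fix $\xi,\zeta\in\R^n$ and take $S$ and $z_m$ from Lemma~\ref{lem:lines}. Pass to a subsequence along which $J_m\to J\in\mathcal J$. Now let $r\in\R$ and $s_m=S+r/m^2$. The sequence $(z_m,s_m)$ is aimed from $\xi+r\zeta$, and $(J_mz_m,s_m)$ is aimed from $J(\xi+r\zeta)$. By \eqref{eq:Wlinear}--\eqref{eq:Jm},
\[
W(z_m,s_m)=\ell(z_m,s_m)+O(|z_m|^2),\qquad\tilde W(\tilde z_m,s_m)=\ell(J_mz_m,s_m)+O(|z_m|^{3/2}).
\]
By \eqref{eq:sameT}, these states have the same flight times for all $k\in\Z$. Since $J$ was chosen before $r$, Thm.~\ref{thm:height} gives
\begin{equation}\label{eq:online}
f(\xi+r\zeta)=\tilde f\big(J(\xi+r\zeta)\big)\quad\text{for all }r\in\R,
\end{equation}
where $J$ depends only on $\xi$ and $\zeta$.

\textit{Step 5: A single isometry.} We find $\xi$ such that only finitely many functions $\tilde f\circ J$ occur in \eqref{eq:online} as $\zeta$ varies. By the hypothesis on curvatures, the identity component $\mathcal J^0$ of $\mathcal J$ is trivial or a circle. Write $\mathcal J$ as a finite union of cosets $\mathcal J^0J^{(i)}$. If $\tilde f$ is $\mathcal J^0$-invariant, any $\xi$ will do.

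Otherwise the derivative of $\tilde f$ along the circle action is an analytic function that is not identically zero. Choose $\xi$ so that it is nonzero at every $J^{(i)}\xi$. Then $J\mapsto\tilde f(J\xi)$ is analytic and nonconstant on each circle of $\mathcal J$. It takes the value $f(\xi)$ only finitely often, and \eqref{eq:online} at $r=0$ leaves finitely many $J$.

The lines through $\xi$ cover $\R^n$. Hence a finite product of analytic functions $f-\tilde f\circ J$ vanishes identically, and so does one of its factors.
\end{proof}

For bowls in the plane or in three-dimensional space, the curvature hypothesis always holds.

\begin{cor}
Let $f,\tilde f$ be analytic bowls of the same dimension $n\in\{1,2\}$, and let $0<e<\infty$. Then $\I_e(f,\lambda)=\I_e(\tilde f,\tilde\lambda)$ if and only if $\lambda=\tilde\lambda$ and the bowls are congruent.
\end{cor}

\subsect{Bowls That Sound Alike}
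In higher dimensions some hypothesis on the curvatures is necessary.

\begin{example}[Paraboloids]\label{ex:paraboloids}
Let $f_K(x)=\frac12\langle Kx,x\rangle$, and suppose that
\[
\min\big(2,\dim\ker(K-\kappa)\big)\le\dim\ker(\tilde K-\kappa)\quad\text{for all }\kappa.
\]
Then $\I_e(f_K,\lambda)\subseteq\I_e(f_{\tilde K},\lambda)$ for every $e$ and $\lambda$. Indeed, given a state $(x,v,\tau)$, the subspace $Y=\bigoplus_\kappa\operatorname{span}(x_\kappa,v_\kappa)$ is $K$-invariant. By \eqref{eq:P} it contains every $x_k$ and $v_k$. The assumption provides an isometric embedding $J\colon Y\to\R^{\tilde n}$ with $\tilde KJ=JK$. This map carries the orbit to an orbit in $f_{\tilde K}$ with the same energy and the same flight times. We note two instances.
\begin{enumerate}
\item For $n\ge3$, let $K$ have the eigenvalues $1,\dots,n-2$, with $1$ triple and the others simple. Let $\tilde K$ have the eigenvalues $1,\dots,n-1$, with $1$ double and the others simple. The inclusion holds, but the bowls are not congruent. So $n-1$ cannot be replaced by $n-2$ in Thm.~\ref{thm:hearing}.
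\item Let $K=\diag(1,1,1,2,2)$ and $\tilde K=\diag(1,1,2,2,2)$. The inclusion holds in both directions, so these non-congruent bowls have exactly the same time domains at every energy. By Thm.~\ref{thm:morphism}, there is no morphism between them in either direction.
\end{enumerate}
\end{example}

\begin{rmk}
Analyticity cannot be dropped from Thm.~\ref{thm:hearing}, since changing a smooth bowl well above height $e$ does not affect $\I_e$. We have not determined whether the bound $\tilde e$ can be removed; it is used only for compactness in Step~1. Nor have we determined whether non-congruent analytic bowls of dimension $3$ or $4$ can have equal sets of time domains.
\end{rmk}

\end{document}
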